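# The Arity of Relational Pooling on Graphs with Few Hubs

Claude

*Autonomous unpublished manuscript*

## Abstract

Relational Pooling (RP) with $k$-ary dependencies averages a function over the $k$-node subgraphs of its input. We ask how small $k$ can be if this average, computed exactly and with an unrestricted function, is to distinguish all nonisomorphic inputs of equal size. For bipartite graphs with $n$ nodes on one side and arbitrarily many on the other, we construct examples that require $k\ge(\frac12-o(1))\,n^2/\log_2^2 n$. We also prove that $k=n^{O(1)}$ always suffices, where known degree bounds give $2^{O(n)}$. A polynomial bound holds more generally for every graph that breaks into components of at most $n$ nodes after at most $n$ deletions. The upper bounds follow from a theorem on rational orbits of finite groups, which uses the classification of finite simple groups. They depend on subgraph counts being integers: with real frequencies in place of counts, the required arity is superpolynomial.

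## 1. Introduction

Relational data often consists of a few central objects and many peripheral ones, such as products and consumers or questions and respondents. The periphery grows as data is collected, while the center stays fixed. A graph representation that inspects a bounded number of nodes at a time is attractive here, provided that it loses no information.

Relational Pooling (Murphy et al., 2019a) obtains a most-powerful representation by averaging over all relabelings of a graph. Its $k$-ary version keeps only $k$ nodes of each relabeled graph. For bipartite graphs, Murphy et al. introduce *separate* RP, which permutes the two sides independently and may keep a different number of nodes from each. They show that $k$-ary RP gains expressive power as $k$ increases, and they leave the tradeoff between power and cost open.

On unrestricted graphs, $k$ must be nearly the number of nodes (Nýdl, 1992). In this work we study graphs with a small side. With $n$ products there are $2^n$ kinds of consumer, and classical invariant theory shows that inspecting about $4^n$ consumers suffices. We show that the required number is polynomial in $n$, and at least nearly quadratic.

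*Contributions.* Results (1) and (2) concern exact pooling of an unrestricted function and compare graphs of equal size.

1. We construct bipartite graphs with $n$ products that neither separate nor joint RP can distinguish below arity $(\frac12-o(1))n^2/\log_2^2n$.
2. We prove that separate RP is most-powerful when it keeps all $n$ products and $O(n^{22})$ consumers, however many consumers there are. For joint RP, arity $O(n^{25})$ identifies every graph that breaks into components of at most $n$ nodes after at most $n$ deletions.
3. We derive these upper bounds from a degree bound for invariants that separate *rational* orbits of finite groups. It is polynomial in $n$ for permutation groups of degree $n$, and polylogarithmic in the group order for solvable groups.
4. We show that exact pooling is essential. Below arity $e^{(1+o(1))\sqrt{n\ln n}}$, separate RP can need unboundedly many sampled permutations to distinguish graphs that differ in a fixed fraction of their consumers.

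## 2. The Arity of Relational Pooling

**Notation.** Write $[n]=\{1,\dots,n\}$, and let $S_n$ be the symmetric group. Graphs are finite, simple and unattributed. A bipartite graph with $M$ consumers and $n$ products is a matrix $A\in\{0,1\}^{M\times n}$. Two matrices are *isomorphic* if they differ by permutations of rows and columns. We identify a row with a subset of $[n]$.

**Separate RP.** The $(k,k')$-ary representation is
$$
\bar f(A)=\frac1{M!\,n!}\sum_{\pi\in S_M}\sum_{\sigma\in S_n}\vec f\big(A_{\pi,\sigma}[1\!:\!k,\,1\!:\!k']\big),
$$
where $\vec f$ is an arbitrary vector-valued function. We call its argument a *patch*.

**Joint RP.** For a general graph, $k$-ary joint RP averages $\vec f$ over the ordered $k$-node induced subgraphs.

In both models, an arity larger than the number of available nodes means that all of them are kept. A one-hot $\vec f$ returns the distribution of a random patch, and no other choice distinguishes more pairs.

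Separate RP cannot discard any columns and remain most-powerful. The matrix listing all even subsets of $[n]$ and the matrix listing all odd subsets are nonisomorphic, yet deleting any column from either leaves every row of length $n-1$ exactly once. We therefore take $k'=n$.

*Definition 2.1.* Let $k^\star(n)$ be the least $k$ for which $(k,n)$-ary separate RP, with a suitable $\vec f$, distinguishes all nonisomorphic $M\times n$ matrices for every $M$. ◇

### 2.1 A Nearly Quadratic Lower Bound

If the rows of $A$ are distinct, arity $O(\log n!)=O(n\log n)$ identifies it (Remark B.1). Repeated rows make the problem harder.

**Theorem 2.1.** *Let $n\ge12$ and $q=\lfloor n/\lceil\log_2n\rceil\rfloor$. There are two bipartite graphs, each with $n$ products and with equally many consumers, that are nonisomorphic even when the sides are forgotten. For every $k<\binom q2$ and every $\vec f$, they have the same $(k,n)$-ary separate RP representation and the same $k$-ary joint RP representation. In particular,*
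$$k^\star(n)\ge\Big(\frac12-o(1)\Big)\frac{n^2}{\log_2^2n}.$$

The proofs of all results are in the Supplementary Material. This construction divides the products into $q$ blocks. One family of consumers specifies an ordering of the blocks up to an even permutation. A second family specifies another ordering through its multiplicities. Deciding whether the two orderings have the same parity requires a Vandermonde determinant, which has degree $\binom q2$.

### 2.2 Polynomial Arity Suffices

No construction can improve Theorem 2.1 beyond a fixed polynomial.

**Theorem 2.2.** $k^\star(n)=O(n^{22})$.

A similar bound holds for joint RP, where the model is not told which nodes are central.

*Definition 2.2.* A graph is an *$n$-hub graph* if deleting some set of at most $n$ nodes leaves components with at most $n$ nodes each. ◇

This includes every graph with a vertex cover of size at most $n$, and hence the graphs of Theorem 2.1.

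**Theorem 2.3.** *There is $k=O(n^{25})$ such that $k$-ary joint RP with a one-hot $\vec f$ distinguishes every $n$-hub graph from every nonisomorphic graph with the same number of nodes.*

The second graph need not be an $n$-hub graph.

### 2.3 Separating Rational Orbits

Let $c_A\in\mathbb Z^{2^n}$ count the rows of $A$ of each kind. The patch distribution of $(k,n)$-ary RP records exactly the values at $c_A$ of the $S_n$-invariant polynomials of degree at most $k$ (Lemma A.1). We thus need invariants of low degree that separate the orbits of integer points.

A *section* of a group is a quotient of a subgroup.

**Theorem 2.4.** *Let $\Gamma$ be a finite group and $d=\max(2,\log_2|\Gamma|)$. Let $m\ge1$ be such that every nonabelian simple section of $\Gamma$ has a proper subgroup of index at most $m$. Let $\Gamma$ act linearly on a finite-dimensional vector space $V$ over $\mathbb Q$, and let $v\in V$. Then the orbit $\Gamma v$ is the real zero set of a nonnegative $\Gamma$-invariant polynomial of degree*
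$$O_\varepsilon\big(d^{9+\varepsilon}m^{12}\big)$$
*for every $\varepsilon>0$. In particular, the degree is $O(n^{22})$ if $\Gamma\le S_n$, and $O(d^{10})$ if $\Gamma$ is solvable.*

The bound depends on neither the dimension of $V$ nor the size of the entries of $v$. The proof reduces the orbit modulo 2 in the lattice generated by its differences. This gives a polynomial that is 2-adically close to the indicator of a proper subgroup. Group structure then converts this approximation into an exact division of the orbit into two parts.

### 2.4 Exact Pooling versus Sampled Permutations

In practice, $\bar f$ is estimated from randomly sampled permutations. Let $g(n)=e^{(1+o(1))\sqrt{n\ln n}}$ be the largest order of an element of $S_n$ (Landau, 1903).

**Proposition 2.1.** *Fix $n$ and $1\le k<g(n)$. For all large $M$, there are $M\times n$ matrices $A_M,B_M$ with the following properties, where the implied constants depend on $n$ and $k$.*

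1. *Under every relabeling, they differ in at least $M/(2nk)-O(1)$ rows.*
2. *Their $(k,n)$-ary patch distributions differ by $O(1/M)$.*
3. *Any test that distinguishes them with probability at least $2/3$ from independent patches needs $\Omega(M^2)$ patches.*

For arities between $O(n^{22})$ and $g(n)$, separate RP is therefore most-powerful at every size, although some pairs that stay far apart have representations that converge to each other. The proof also exhibits real vectors in different orbits that no invariant of degree below $g(n)$ separates. No degree bound valid for all real points could therefore yield Theorem 2.2.

## 3. Related Work

The $k$-ary models of Murphy et al. (2019a) extend Janossy pooling (Murphy et al., 2019b) to graphs. The information available to $k$-ary joint RP is the *$k$-deck* of reconstruction theory, whose use in representation learning is developed by Cotta et al. (2021). Nýdl (1992) shows that subgraphs on any fixed fraction of the nodes, less than one, do not determine all graphs. Theorems 2.1 and 2.3 bound the deck size in terms of the number of hubs instead.

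For reconstructing *sets* under a group action, logarithmic bounds in the group order go back to Lovász (1972) and Müller (1977); see Alon et al. (1989) and Maynard & Siemons (2005). Our inputs are multisets, and Theorem 2.1 shows that such bounds fail for them.

The benefit of rational data is known for abelian groups. Grünbaum & Moore (1995) show that correlations of order at most six determine rational functions on a cyclic group up to translation. Pebody (2004) determines the deck size for multisets in every finite abelian group. For general groups, Radcliffe & Scott (2006) bound reconstructibility through a normal subgroup and its quotient. Theorem 2.4 gives a uniform polylogarithmic bound for all solvable groups and a polynomial bound for symmetric groups.

In invariant theory, Noether's bound gives $k^\star(n)\le n!$. Hegedűs et al. (2019) improve Noether's bound for groups that are far from cyclic. Göbel's (1995) bound for permutation representations gives $k^\star(n)\le\binom{2^n}{2}$ for $n\ge2$, which is the best earlier bound independent of $M$ that we know. Hordan et al. (2026) study separating degrees for point clouds.

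Several of our ingredients are borrowed:

- The Vandermonde determinant is a classical source of degree lower bounds; see, for example, Domokos & Schefler (2024).
- The real vectors behind Proposition 2.1 are the classical obstruction from a cyclic subgroup, and Lemma B.1 is modeled on the reduction lemmas of Schmid (1991).
- Lemma B.3 uses modulus amplification (Beigel & Tarui, 1994).
- Lemma B.5 uses the standard structure of primitive linear groups (Suprunenko, 1976), which Eberhard et al. (2026) also use in their work on diameters.

## 4. Conclusions

On $n$-hub graphs, the arity at which exact RP becomes most-powerful is polynomial in $n$, independent of the total size, and nearly quadratic at best. We have not determined the exponent, and the gap between our upper and lower bounds is large. We also do not know whether the dependence on $m$ can be removed from Theorem 2.4. Our results concern representation power and make no claim about learning $\vec f$ efficiently.

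---

# Supplementary Material

## A. Patches and Invariant Polynomials

Let $P_k(A)$ be the distribution of a $(k,n)$-ary patch of $A$, and write $(x)_j=x(x-1)\cdots(x-j+1)$. Two matrices are isomorphic exactly when their count vectors lie in the same $S_n$-orbit.

**Lemma A.1.** *Let $A,B\in\{0,1\}^{M\times n}$ with $M\ge k$. Then $P_k(A)=P_k(B)$ if and only if $I(c_A)=I(c_B)$ for every $S_n$-invariant polynomial $I$ of degree at most $k$.*

*Proof.* Fix a sequence of $j\le k$ rows in which the row $z$ occurs $\alpha_z$ times. A random patch begins with this sequence with probability
$$\frac1{(M)_j}\cdot\frac1{n!}\sum_{\sigma\in S_n}\prod_z\big((\sigma c_A)_z\big)_{\alpha_z}.$$
The products $\prod_z(x_z)_{\alpha_z}$ with $\sum_z\alpha_z\le k$ form a basis of the polynomials of degree at most $k$. Their averages over $S_n$ therefore span the invariants of degree at most $k$. ∎

### Proof of Theorem 2.1

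*Construction.* We have $q\ge3$. Put $r=\lceil\log_2q\rceil$, so that $qr\le n$. Index $qr$ columns by $[q]\times[r]$ and leave the others zero. Define three kinds of rows:

- the *blocks* $B_i=\{i\}\times[r]$, for $i\in[q]$;
- the *layers* $Y_j=[q]\times\{j\}$, for $j\in[r]$;
- for $\tau\in S_q$, the row $R_\tau=\{(i,j):\text{the $j$th binary digit of }\tau(i)-1\text{ is }1\}$.

These rows meet $1$, $q$ and $q-1$ blocks, respectively, and they are all distinct.

For $w\in\mathbb R^q$, let $c(w)$ assign weight $w_i$ to $B_i$, weight $q+1+j$ to $Y_j$, weight $1$ to each $R_\tau$ with $\tau$ even, and weight $0$ to every other row. Our two graphs have count vectors $c(u)$ and $c(u')$, where
$$u=(2,3,4,\dots,q+1),\qquad u'=(3,2,4,\dots,q+1).$$
They have the same number $M$ of rows, and $M$ exceeds both $\binom q2$ and $qr$.

*(1) The representations agree.* Let $a\in S_q$ act on the columns by $(i,j)\mapsto(a(i),j)$. It fixes each layer, sends $B_i$ to $B_{a(i)}$, and sends $R_\tau$ to $R_{\tau a^{-1}}$. Thus $a\,c(w)=c(aw)$ when $a$ is even.

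Let $I$ be an $S_n$-invariant polynomial of degree less than $\binom q2$. Since $c$ is affine, $p(w)=I(c(w))$ also has degree less than $\binom q2$, and it is invariant under even permutations. Hence $p(w)-p((1\,2)w)$ is alternating, and so divisible by $\prod_{i<j}(w_i-w_j)$. Its degree forces it to vanish. Therefore $I(c(u))=I(c(u'))$.

Lemma A.1 now gives the claim for separate RP. The number of $k$-node induced subgraphs of any isomorphism type is also an invariant polynomial of degree at most $k$ in the count vector. This gives the claim for joint RP.

*(2) The graphs are nonisomorphic.* After isolated nodes are removed, both graphs are connected and have sides of sizes $qr<M$. Any isomorphism therefore preserves the sides. Its column permutation preserves row multiplicities, so it fixes every layer, exchanges $B_1$ and $B_2$, and fixes the other blocks. It must act on $[q]\times[r]$ as the transposition $(1\,2)$. It then sends $R_{\mathrm{id}}$, which is present, to $R_{(1\,2)}$, which is absent. This is a contradiction. ∎

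### Proof of Theorem 2.2

Apply Theorem 2.4 to $S_n$ and $v=c_A$. It gives an invariant of degree at most $k=O(n^{22})$ that vanishes at $c_B$ exactly when $B$ is isomorphic to $A$. If $M\ge k$, apply Lemma A.1. If $M<k$, every patch is a relabeling of the whole matrix. ∎

### Proof of Theorem 2.3

Let $G$ be an $n$-hub graph with deletion set $S$. Let $W$ be the set of nodes of degree at least $2n$, and put $h=|W|$. Nodes outside $S$ have degree at most $2n-1$, so $W\subseteq S$. The nodes of $S\setminus W$ are adjacent to at most $2n^2$ components of $G-S$ in total. Thus every component of $G-W$ has fewer than $t=3n^3+1$ nodes.

Let $D=O(n^{22})$ be the bound of Theorem 2.4 for subgroups of $S_n$, and set $k=(n+1)(2n+1)+tD$. Suppose that $G'$ has the same order and patch distribution as $G$. Then the two graphs have equally many tuples of at most $k$ nodes with any prescribed pattern of equalities and adjacencies.

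For an injective map $\phi$ from $[j]$ to the nodes of either graph, put
$$\omega(\phi)=\prod_{i\le j}(\deg\phi(i))_{2n}.$$
This counts the ways to choose $2n$ distinct ordered neighbors of each $\phi(i)$. It is positive exactly when every $\phi(i)$ has degree at least $2n$. The sums $\sum_\phi\omega(\phi)$ agree in $G$ and $G'$ for $j=h$ and for $j=h+1$. Hence the set $W'$ of nodes of degree at least $2n$ in $G'$ also has size $h$.

Now take $j=h$. Define an integer vector $v(\phi)$ indexed by the graphs $F$ on $[h+i]$ with $0\le i\le t$. Its $F$-entry is the number of extensions of $\phi$ to an induced embedding of $F$. The group $S_h$ permutes these coordinates, and the vectors $v(\phi)$ for the orderings $\phi$ of $W$ form one orbit. Let $I$ be the nonnegative polynomial that Theorem 2.4 gives for this orbit.

The sum
$$\sum_\phi\omega(\phi)\,I(v(\phi))$$
is a linear combination of counts of tuples of at most $h(2n+1)+tD\le k$ nodes. It is zero for $G$, and hence for $G'$. All its terms are nonnegative, so there are orderings $\phi$ of $W$ and $\phi'$ of $W'$ with $v(\phi)=v(\phi')$.

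The entries with $i=0$ show that these orderings identify $G[W]$ with $G'[W']$. Color each remaining node by the subset of $[h]$ that indexes its neighbors in $W$ or $W'$. The colored graphs $G-W$ and $G'-W'$ have equal counts of all induced subgraphs with at most $t$ nodes. The first has no connected induced subgraph with $t$ nodes, so neither does the second.

By downward induction on size, the counts of connected induced subgraphs then determine the number of components of each colored type. Matching these components extends the identification of $W$ with $W'$ to an isomorphism. ∎

## B. Rational Orbits

### Preliminaries

All representations and polynomials in this section are over $\mathbb Q$, except for the modules over finite fields in Lemma B.5. For the group $\Gamma$ under discussion, $d=\max(2,\log_2|\Gamma|)$.

We use the following published facts. The first three are textbook results (Dixon & Mortimer, 1996; Aschbacher, 2000). The last two depend on the classification of finite simple groups.

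- **(F1)** A proper subgroup of a direct product of nonabelian simple groups either has proper image in one factor, or has the graph of an isomorphism as its image in some pair of factors.
- **(F2)** If a primitive permutation group has a nonabelian simple normal subgroup $T$, its socle is $T$ or $T\times T'$, where $T'\cong T$ is also normal. The socle has trivial centralizer.
- **(F3)** Let $C$ be a finite group, $F$ its Fitting subgroup, and $E$ the central product of its components. Then $E$ is perfect and centralizes $F$, the group $E/Z(E)$ is a direct product of nonabelian simple groups, and $C_C(FE)=Z(F)$.
- **(F4)** Two primitive permutation groups on the same set with the same orbits on 6-tuples have the same socle (Liebeck et al., 1988; Praeger & Saxl, 1992).
- **(F5)** A nonabelian finite simple group $T$ satisfies $|\mathrm{Out}(T)|=O(\log|T|)$ (Kleidman & Liebeck, 1990, tables in §5.1).

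We also use the familiar *halving argument*. Among $b$ distinct binary vectors, some vector is singled out by its values on at most $\log_2b$ coordinates. To find it, repeatedly choose a nonconstant coordinate and keep the vectors with the rarer value.

*Definition B.1.* Suppose that $\Gamma$ does not fix $v$. A polynomial *splits* $\Gamma v$ if its set of values on $\Gamma v$ is $\{0,1\}$. Let $s(\Gamma,v)$ be the least degree of such a polynomial. Let $s(\Gamma)$ be the supremum over all representations and all nonfixed $v$, with $s(\Gamma)=1$ for the trivial group. ◇

**Lemma B.1.** *Let $H\le\Gamma$.*

*(a) If an $H$-invariant polynomial of degree at most $e$ is nonconstant on $\Gamma v$, then $s(\Gamma,v)\le e[\Gamma:H]$. If $H$ is normal, then also $s(\Gamma,v)\le e\,s(\Gamma/H)$.*

*(b) If $H$ does not fix $v$, then $s(\Gamma,v)\le4[\Gamma:H]\,s(H,v)$.*

*(c) If $H$ is normal, then $s(\Gamma)\le4\,s(H)\,s(\Gamma/H)$.*

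Taking $H=1$ and a linear function in (a) gives $s(\Gamma)\le|\Gamma|$.

*Proof.* (a) The polynomial, say $h$, takes at most $[\Gamma:H]$ values on $\Gamma v$. Compose it with a univariate Lagrange polynomial that selects one of these values.

If $H$ is normal, the map $\Phi(x)=(h(g^{-1}x))_{gH\in\Gamma/H}$ is an equivariant map of degree at most $e$ into the regular representation of $\Gamma/H$. The vector $\Phi(v)$ is not fixed. Compose $\Phi$ with a polynomial that splits its orbit.

(b) Let $h$ split $Hv$ and have degree $s(H,v)$. The polynomial
$$R(x)=\sum_{a\in H}\big(h(ax)^2-h(ax)\big)^2$$
is $H$-invariant and vanishes at $v$. If it vanishes on all of $\Gamma v$, then $h$ splits $\Gamma v$. Otherwise apply (a) to $R$.

(c) If $H$ fixes $v$, the span of $\Gamma v$ is a representation of $\Gamma/H$. Otherwise argue as in (b), using the second part of (a). ∎

The next lemma shows that the costs of successive splittings add.

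**Lemma B.2.** *Suppose that $s(H,v)\le s$ for every $H\le\Gamma$ that does not fix $v$. Then $\Gamma v$ is the real zero set of a nonnegative invariant of degree at most $2s\log_2|\Gamma|+2$.*

*Proof.* We first construct, for every $H\le\Gamma$, a polynomial $\delta_H$ of degree at most $s\log_2|Hv|$ that equals $1$ at $v$ and $0$ elsewhere on $Hv$. We use induction on $|Hv|$. If $|Hv|=1$, take $\delta_H=1$.

Otherwise let $h$ split $Hv$ with degree at most $s$, and label each $x\in Hv$ by $(h(ax))_{a\in H}$. The points fall into $b\ge2$ classes of equal label, which $H$ permutes transitively. The class of $v$ is $H'v$, where $H'$ is the stabilizer of that class, and $|Hv|=b|H'v|$.

By halving, a product of at most $\log_2b$ factors $h(ax)$ or $1-h(ax)$ is the indicator of one class. After composing with an element of $H$, it is the indicator of $H'v$. Multiply it by $\delta_{H'}$ to obtain $\delta_H$.

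Now put $\delta=\delta_\Gamma$, let $\Gamma_v$ be the stabilizer of $v$, and use the Euclidean norm in a rational basis. Define
$$I(x)=\sum_{g\in\Gamma}\delta(gx)^2\|gx-v\|^2+\Big(\sum_{g\in\Gamma}\delta(gx)-|\Gamma_v|\Big)^2.$$
This invariant vanishes on $\Gamma v$. If $I(x)=0$ for a real $x$, the second term forces $\delta(gx)\ne0$ for some $g$. The first term then forces $gx=v$. ∎

**Remark B.1.** If $A$ has distinct rows, then $c_A$ is a binary vector, and a single coordinate splits each of its nontrivial orbits under a subgroup. Lemma B.2 with $s=1$ shows that arity $2\log_2n!+2$ identifies $A$.

### A subgroup from reduction modulo 2

**Lemma B.3.** *Suppose that $\Gamma$ does not fix $v$. There is a proper subgroup $K<\Gamma$ with the following properties.*

*(a) If $L\le\Gamma$ and $LK\ne\Gamma$, then $s(\Gamma,v)\le3d^2[\Gamma:L]$.*

*(b) If $L\trianglelefteq H\le\Gamma$ and $L(K\cap H)\ne H$, then $s(\Gamma,v)\le12d^2[\Gamma:H]\,s(H/L)$.*

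*Proof.* Let $\Lambda$ be the additive group generated by the vectors $gv-v$. It is nonzero and $\Gamma$-invariant. As a finitely generated subgroup of a rational vector space, it has a $\mathbb Z$-basis that is linearly independent over $\mathbb Q$. Hence there are affine functions $y_i$, integer-valued on $\Gamma v$, that give the coordinates of $x-v$ in this basis.

Partition $\Gamma v$ into congruence classes modulo $2\Lambda$. The group permutes these classes transitively. Let
$$K=\{g\in\Gamma:gv-v\in2\Lambda\}$$
be the stabilizer of the class of $v$. It is proper because $\Lambda\ne2\Lambda$.

Apply halving to the vectors $(y_i(x)\bmod2)_i$, and compose the result with a group element. This gives a polynomial $Q$ of degree at most $d$, integer-valued on $\Gamma v$, such that $Q(gv)$ is odd exactly when $g\in K$.

Put $e=\lfloor d\rfloor+1$, so that $2^e>|\Gamma|$, and define
$$P=\sum_{j=e}^{2e-1}\binom{2e-1}{j}Q^j(1-Q)^{2e-1-j}.$$
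As an integer polynomial in $Q$, the polynomial $P$ is divisible by $Q^e$, and $1-P$ is divisible by $(1-Q)^e$. Consequently,
$$P(gv)\equiv\mathbf 1[g\in K]\pmod{2^e},\qquad\deg P\le3d^2.$$

Suppose that $L\le H\le\Gamma$ and $a\in H\setminus L(K\cap H)$. The polynomial $h(x)=\sum_{l\in L}P(lx)$ is $L$-invariant. No element $la$ lies in $K$, so
$$h(av)\equiv0,\qquad h(v)\equiv|L\cap K|\not\equiv0\pmod{2^e}.$$
Thus $h$ is nonconstant on $Hv$.

For (a), take $H=\Gamma$ and apply Lemma B.1(a). For (b), Lemma B.1(a) gives $s(H,v)\le3d^2s(H/L)$, and Lemma B.1(b) completes the proof. ∎

### Three basic families

**Lemma B.4.**

*(a) If $\Gamma$ is elementary abelian, then $s(\Gamma)=1$.*

*(b) If $\Gamma$ is cyclic, then $s(\Gamma)\le12d^2$.*

*(c) If $\Gamma$ is a direct product of nonabelian simple groups, each with a proper subgroup of index at most $m$, then $s(\Gamma)\le3d^2m^6$.*

*Proof.* (a) Project $v$ to an irreducible summand in which its component is not fixed. An abelian group acts on an irreducible representation through a cyclic quotient, so we may assume that $\Gamma$ has prime order $p$. The restrictions of affine functions to $\Gamma v$ form a submodule of $\mathbb Q^{\Gamma v}$ that properly contains the constants. The quotient of $\mathbb Q^{\Gamma v}$ by the constants is irreducible, because the $p$th cyclotomic polynomial is irreducible. Every function on the orbit is therefore affine.

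(b) The subgroup $K$ of Lemma B.3 lies in a subgroup $L$ of prime index. Apply Lemma B.3(b) with $H=\Gamma$, and then (a).

(c) By Lemma B.3(a), it suffices to find $L$ of index at most $m^6$ with $LK\ne\Gamma$. We consider the two cases of (F1).

Suppose that $K$ has proper image $K_0$ in a factor $T$. The group $T$ acts faithfully and primitively on at most $m$ points. If $K_0$ had the same orbits as $T$ on 6-tuples, it would have the same orbits on pairs and so be primitive. Then (F4) would give $K_0=T$. Hence some 6-tuple has a smaller orbit under $K_0$ than under $T$. Its stabilizer $L_0$ has index at most $m^6$ and satisfies $L_0K_0\ne T$. Let $L$ be the preimage of $L_0$.

Otherwise, the image of $K$ in some $T\times T'$ is the graph of an isomorphism $\theta$. Choose a proper $L_0<T$ of index at most $m$, and let $L$ be the preimage of $L_0\times\theta(L_0)$. Its index is at most $m^2$, and the image of $LK$ contains $(a,1)$ only when $a\in L_0$. ∎

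### Reduction to four layers

Applying Lemma B.1(c) along a long normal series would multiply too many costs. The following lemma lets us use a series of length four.

**Lemma B.5.** *Let $K<\Gamma$ be a proper subgroup. There are $L\trianglelefteq H\le\Gamma$ with $[\Gamma:H]\le d^2$ and $L(K\cap H)\ne H$, such that $X=H/L$ has normal subgroups $X_1\le X_2\le X_3$ with the following, possibly trivial, factors:*

- *$X_1$ is elementary abelian;*
- *$X_2/X_1$ is cyclic;*
- *$X_3/X_2$ is a direct product of nonabelian simple groups;*
- *$\log_2|X/X_3|=O(\log^2d)$.*

*Proof.* Enlarge $K$ to a maximal subgroup and factor out its normal core. Subgroups found in the quotient lift to subgroups with the required properties. We may therefore assume that $K$ is maximal and core-free. Let $N$ be a minimal normal subgroup of $\Gamma$. Then $NK=\Gamma$ and $K\cap N\ne N$.

**Case 1: $N$ is nonabelian.** Write $N=T_1\times\dots\times T_b$ with simple factors and $b\le d$. By (F1), the projection of $K\cap N$ to some set $J$ of one or two factors is proper. Let $H$ consist of the elements that normalize each factor in $J$. Then $N\le H$ and $[\Gamma:H]\le d^2$.

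Let $N'\trianglelefteq H$ be the product of the other factors. The subgroup $(K\cap H)N'$ meets $N$ in $(K\cap N)N'\ne N$, so it lies in a maximal subgroup $K'$ of $H$. Let $L$ be the core of $K'$ in $H$. Then $L(K\cap H)\le K'\ne H$, and $X=H/L$ acts faithfully and primitively on $H/K'$.

Since $(K\cap H)N=H$, we have $N\not\le L$. But $N'\le L$, so some factor in $J$ maps to a nonabelian simple normal subgroup of $X$. By (F2) and (F5), the socle of $X$ has index $O(d^2)$. Take $X_1=X_2=1$, and let $X_3$ be the socle.

**Case 2: $N$ is abelian.** Here $N\cap K$ is normal in $NK$, hence trivial. Thus $\Gamma=N\rtimes K$, where $N$ is an irreducible $\mathbb F_pK$-module of dimension at most $d$.

Choose a decomposition $N=U_1\oplus\dots\oplus U_b$ into nonzero subspaces permuted by $K$, with $b$ as large as possible. Irreducibility makes the permutation action transitive. Let $K_1$ be the stabilizer of $U=U_1$, and let $S$ be its image in $\mathrm{GL}(U)$. The linear group $S$ is irreducible and primitive: otherwise, translating by $K$ would give a proper submodule or a finer decomposition of $N$.

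Put $H=NK_1$, which has index $b\le d$. Let $L$ be the kernel of the natural surjection $H\to X=U\rtimes S$. The image of $K\cap H=K_1$ is the proper subgroup $S$, so $L(K\cap H)\ne H$.

It remains to analyze $S$. By Clifford's theorem and primitivity, each normal subgroup of $S$ acts on $U$ as a direct sum of isomorphic irreducible modules.

*The cyclic layer.* Let $Z$ be a maximal abelian normal subgroup of $S$. Its linear span in $\mathrm{End}(U)$ is a field $\mathbb F$, so $Z$ is cyclic. Put $C=C_S(Z)$. The quotient $S/C$ embeds in $\mathrm{Gal}(\mathbb F/\mathbb F_p)$ and has order at most $d$. By maximality, $Z$ contains every abelian characteristic subgroup of $C$. With $F$ and $E$ as in (F3), it follows that $Z(F)=Z$ and $E\cap Z=Z(E)$.

*The Fitting subgroup.* The nilpotency class of $F$ is at most two. If it were $c\ge3$, the $(c-1)$st term of the lower central series would be abelian and characteristic, hence central, which is a contradiction.

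Thus $y^{-1}xy=[x,y]\,x$ with $[x,y]\in Z\subseteq\mathbb F^\times$ for all $x,y\in F$. Each $x\in F$ is a common eigenvector for conjugation by $F$ on $\mathrm{End}_{\mathbb F}(U)$. Different cosets of $Z$ give different characters, and therefore linearly independent eigenvectors. Hence $|F/Z|\le d^2$.

The group $F/Z$ is generated by at most $2\log_2d$ elements, so it has $2^{O(\log^2d)}$ automorphisms. Automorphisms of $F$ that are trivial on both $Z$ and $F/Z$ correspond to elements of $\mathrm{Hom}(F/Z,Z)$. There are at most $d^2$ of these, because $Z$ is cyclic. Therefore $[C:C_C(F)]=2^{O(\log^2d)}$.

*The components.* Suppose that $E$ has $t$ components. Being normal in $S$, it acts faithfully on an irreducible summand of $U$. This summand is absolutely irreducible over its endomorphism field. Over the algebraic closure it is a tensor product of $t$ modules, one for each component, each of dimension at least two. Thus $2^t\le d$. By (F5),
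$$|\mathrm{Out}(E/Z(E))|\le t!\,O(d)^t=2^{O(\log^2d)}.$$

*The top layer.* Let $R$ consist of the elements of $C$ that centralize $F$ and induce inner automorphisms of $E/Z(E)$. The preceding bounds give $[S:R]=2^{O(\log^2d)}$.

After multiplication by an element of $E$, any element of $R$ centralizes both $F$ and $E/Z(E)$. Since $E$ is perfect, it then centralizes $E$, and so lies in $Z$ by (F3). Hence $R=ZE$. Take $X_1=U$, $X_2=U\rtimes Z$ and $X_3=U\rtimes ZE$. ∎

### Proof of Theorem 2.4

Let $Y$ be a section of $\Gamma$ and put $d_Y=\max(2,\log_2|Y|)$. Given a vector not fixed by $Y$, take $K$ from Lemma B.3 and then $H,L$ from Lemma B.5. Lemma B.3(b) bounds the splitting degree by $12d_Y^4\,s(H/L)$. Apply Lemma B.1(c) to the four layers of $H/L$, and Lemma B.4 to the first three. For an absolute constant $c$, this gives
$$s(Y)\le c\,d_Y^8\,m^6\max_{Y'}s(Y'),$$
where $Y'$ ranges over the sections of $Y$ with $\log_2|Y'|\le c\log_2^2d_Y$.

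Apply this inequality to any subgroup of $\Gamma$, and then once more to each resulting $Y'$. The sections that remain have order $2^{O(1+(\log\log d)^2)}=O_\varepsilon(d^{\varepsilon/2})$, and their splitting degrees are at most their orders. The second application contributes a further factor of $m^6$ and a power of $\log d$. Thus every subgroup $H\le\Gamma$ satisfies
$$s(H)=O_\varepsilon\big(d^{8+\varepsilon}m^{12}\big).$$
Lemma B.2 gives the stated degree bound.

A solvable group has no nonabelian simple sections, so we may take $m=1$.

Now let $\Gamma\le S_n$, and let a subgroup $H\le\Gamma$ map onto a simple group $T$. Stabilize the points $1,\dots,n$ successively in $H$. Each step has index at most $n$, and the last subgroup is trivial. The first subgroup whose image in $T$ is proper has an image of index at most $n$. We may therefore take $m=n$. Since $d=O(n\log n)$, choosing $\varepsilon=1/2$ gives degree $O(n^{22})$. ∎

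## C. Sampled Permutations

### Proof of Proposition 2.1

Let $N$ be the least divisor of $g(n)$ that exceeds $k$. Its prime factors are at most $n$, so $N\le nk$. Since $N$ is the order of an element of $S_n$, its maximal prime-power factors sum to at most $n$. Choose $\gamma\in S_n$ with these cycle lengths, and let the row $z_0$ contain one column from each of these cycles. The rows $z_j=\gamma^jz_0$ for $0\le j<N$ are distinct.

Define probability distributions on rows by
$$\mu_\theta(z_j)=\frac{2+\cos(2\pi j/N-\theta)}{2N}.$$
Then $\gamma\mu_\theta=\mu_{\theta+2\pi/N}$. For an $S_n$-invariant polynomial $I$ of degree at most $k$, the function $\theta\mapsto I(\mu_\theta)$ is a trigonometric polynomial of degree less than $N$ with period $2\pi/N$. It is therefore constant. In particular,
$$Q=\frac1{n!}\sum_{\sigma\in S_n}(\sigma\mu_\theta)^{\otimes k}$$
does not depend on $\theta$.

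Sort the weights of $\mu_0$ and $\mu_{\pi/N}$ in decreasing order. Their $i$th entries correspond to the angles $(i-1)\pi/N$ and $i\pi/N$, in some order. The sorted matching minimizes the $\ell_1$ distance, so for every $\sigma\in S_n$,
$$\|\sigma\mu_0-\mu_{\pi/N}\|_1\ge\frac1{2N}\sum_{i=1}^N\Big(\cos\frac{(i-1)\pi}N-\cos\frac{i\pi}N\Big)=\frac1N.$$

Obtain the count vectors of $A_M$ and $B_M$ by rounding $M\mu_0$ and $M\mu_{\pi/N}$, preserving the total $M$ and the zero entries. Changing one row changes a count vector by at most two in $\ell_1$. Thus the matrices differ in at least $M/(2N)-O(1)$ rows under every relabeling, which proves (1).

Rounding and sampling without replacement each change a patch probability by $O(1/M)$. Both patch distributions are therefore within $O(1/M)$ of $Q$, which proves (2).

For large $M$, both distributions have the same support as $Q$, and their positive entries are bounded below independently of $M$. Their $\chi^2$ divergence, and hence their Kullback–Leibler divergence, is $O(M^{-2})$. For $t$ independent patches, the Kullback–Leibler divergence is $O(t/M^2)$. Pinsker's inequality gives (3). ∎
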